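\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\x}{{\mathbf x}}
\newcommand{\z}{{\mathbf z}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\ep}{\varepsilon}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{\large\bf On the limits of sphericity testing for a high-dimensional
normal mixture with unknown means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sphericity test of Li and Yao for a high-dimensional scale mixture takes
the component means as known. It is consistent when $n\delta\to\infty$, where
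$\delta=\|\Sigma-I_p\|_F^2/p$ and $\Sigma$ is the common shape matrix. This
paper determines how far that result extends to unknown means and labels. We
consider normal mixtures with at most $K$ mean vectors, with
$p/n\to c\in(0,\infty)$, bounded $\|\Sigma\|$, and scales bounded above and
below. Either the scale is constant, or all non-zero weights are at least
$8\log n/n$. For $2\le K\le n^{1-\gamma}$, with any fixed $\gamma>0$, the
minimax separation rate for $\delta$ is shown to be
\[
 \frac{\log K}{n}+\frac{K\sqrt{\log K}}{n^{3/2}}.
\]
For all $2\le K\le n$ this formula is correct within a factor
$(\log n)^{5/2}$. Thus the rate $1/n$ survives only for bounded $K$, and the
loss changes from logarithmic to polynomial near $K=\sqrt{n\log n}$. The second
term of the lower bound comes from mixtures whose means form a random tight
frame. The upper bound is attained by a test that needs no bound on the means
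and no separation between them, but takes exponential time.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\z$ be a standard normal vector in $\RR^p$. Let $(J,w)$ be independent of
$\z$, where $J\in\{1,\ldots,K\}$ is a label with weights $\alpha_j=P(J=j)$ and
$w>0$ is a scale. We study the population
\begin{equation}\label{model}
 \x=\mu_J+w\,\Sigma^{1/2}\z ,
\end{equation}
where $\mu_1,\ldots,\mu_K\in\RR^p$ and the {\em shape matrix} $\Sigma$ is
positive definite with $\tr\Sigma=p$. A constant $w$ gives the homogeneous
normal mixture. If $w$ is a function of $J$, the component covariance matrices
are proportional. In model-based clustering one has to decide whether the
components are spherical, that is, to test
\[
 H_0:\ \Sigma=I_p
\]
from a sample $\x_1,\ldots,\x_n$ whose labels and scales are not observed. We
measure the departure from $H_0$ by $\delta=\|\Sigma-I_p\|_F^2/p$, and let $p$
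grow proportionally to $n$.

For a single population, high-dimensional sphericity tests are given in
\citet{LW02} and \citet{CZZ10}. \citet{CM13} showed that $1/n$ is the minimax
order of $\delta$ for testing the identity. \citet{LY18} found that a random
scale invalidates John's test. They constructed a new test and proved its
consistency under a condition which, for bounded $\|\Sigma\|$, amounts to
$n\delta\to\infty$. Their analysis starts from the premise that the means have
already been identified, and sets $\mu_j\equiv0$.

When $p$ is comparable to $n$, however, the means cannot be estimated
consistently, and the labels may not be recoverable. Variation between the
components can then be confused with variation within them. We show that
this costs every test a definite amount, and we find its order. The minimax
separation rate becomes
\begin{equation}\label{rate}
 \rho_n=\frac{\log K}{n}+\frac{K\sqrt{\log K}}{n^{3/2}}
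\end{equation}
in the sense summarized in Table~\ref{tab}. The means may perturb the covariance
matrix in $K-1$ directions, yet up to $K\asymp\sqrt{n\log n}$ they cost only
a factor $\log K$. Beyond this point the cost grows linearly in $K$, up to
logarithmic factors.

\begin{table}[ht]
\centering
\caption{Minimax order of $\delta$ with unknown means, under Assumptions
(a)--(d) of Section~\ref{sec:lower}. Here $\gamma\in(0,1/2)$ is fixed.}
\label{tab}
\medskip
\begin{tabular}{lll}
\hline
Number of components & Separation rate & Determined up to\\ \hline
$2\le K\le\sqrt{n\log n}$ & $(\log K)/n$ & a constant\\
$\sqrt{n\log n}\le K\le n^{1-\gamma}$ & $K\sqrt{\log n}/n^{3/2}$ & a constant\\
$n^{1-\gamma}\le K\le n$ & $K\sqrt{\log n}/n^{3/2}$ & a factor $(\log n)^{5/2}$\\
\hline
\end{tabular}
\end{table}

Two lines of earlier work are close to this question. The first concerns
mixtures that are known to be spherical. \citet{BMVVX18} and \citet{EGV24}
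showed that, for $p\asymp n$, detection and clustering become possible when the
squared distances between the means reach the order $\sqrt{K\log K}$.
For $K$ orthogonal means of this size, the between-component covariance matrix
has squared Frobenius norm of order $\log K$. This suggests the first term of
\eqref{rate}, but not the second.

The second line hides a mixture by shrinking its components along the
directions of the means; see \citet{VAC17}, \citet{DKS17} and \citet{DDW21}.
\citet{DKPZ23} place many means in a hidden subspace and obtain lower bounds for
statistical query algorithms. Recently \citet{Bui26} used a rank-one version to
show that, for fixed $K$ and bounded means, the common covariance matrix is
estimated in operator norm at the minimax rate $\min\{1,(p/n)^{1/(2K)}\}$. We
borrow this compensation device. Our bounds concern all tests and a growing
$K$, and the hidden subspace may have dimension of order $\sqrt{n\log n}$. To our
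knowledge, neither the rate \eqref{rate} nor its change of regime has been
obtained before.

The contributions are arranged as follows. Section~\ref{sec:lower} gives two
families of non-spherical mixtures that cannot be distinguished from
$\cN(0,I_p)$, and the resulting lower bound. Section~\ref{sec:test} constructs a
test that attains $\rho_n$. All proofs are in Section~\ref{sec:proofs}.

\section{Lower bounds for mixtures with unknown means}\label{sec:lower}

\subsection{The minimax lower bound}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm,
and $\langle A,B\rangle=\tr(A'B)$. The framework is the following.

\medskip\noindent{\em Assumption} (a).\quad
$n\to\infty$, $p/n\to c\in(0,\infty)$, and $K=K_n$ is a known bound on the
number of components, with $2\le K\le n$.

\medskip\noindent{\em Assumption} (b).\quad
The observations are i.i.d.\ copies of \eqref{model}, with
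$\z\sim\cN(0,I_p)$ and arbitrary means.

\medskip\noindent{\em Assumption} (c).\quad
For a known constant $\kappa>1$, $\|\Sigma\|\le\kappa$ and
$\kappa^{-1}\le w^2\le\kappa$.

\medskip\noindent{\em Assumption} (d).\quad
One of the following two classes is fixed in advance.
\begin{itemize}
\item[(d1)] The scale $w$ is an unknown constant, and the weights are arbitrary.
\item[(d2)] Every non-zero weight is at least $8\log n/n$, and the law of $w$
given $J$ is arbitrary.
\end{itemize}

For either class, the minimax risk at separation $\ep$ is
\[
 \cR_n(\ep)=\inf_{\varphi}\Big\{\sup_{\delta=0}\E\varphi
 +\sup_{\delta\ge\ep}\E(1-\varphi)\Big\},
\]
where $\varphi$ ranges over all tests and the suprema are over the populations
in the class. A test that ignores the data has risk one.

\begin{theorem}\label{th:lower}
Suppose that Assumptions (a)--(d) hold. Let $K_*=\min(K,n/\log^2n)$ and
\[
 \underline\rho_n=\frac{\log K}{n}+\frac{K_*\sqrt{\log(n/K_*)}}{n^{3/2}} .
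\]
There is $c_0>0$, depending only on $c$, such that
$\cR_n(c_0\underline\rho_n)\to1$. This remains true if the null hypothesis is
reduced to $\cN(0,I_p)$, and the alternative to equally weighted homogeneous
mixtures with mean zero and overall covariance matrix $I_p$.
\end{theorem}

The proof is in Section~\ref{ssec:th1}. The bound carries over to any larger
model, for example one that allows non-normal $\z$ as in \citet{LY18}.

\subsection{Two families of undetectable mixtures}

Let $\pi$ be a finitely supported symmetric distribution on $\RR^r$ with
covariance matrix $I_r$. For $0<\lambda\le1/2$ and a $p\times r$ matrix $U$ with
$U'U=I_r$, define
\begin{equation}\label{family}
 P_{U,\pi}=\int\cN\big(\sqrt\lambda\,Uy,\ I_p-\lambda UU'\big)\,\pi(dy).
\end{equation}
This homogeneous mixture has mean zero and covariance matrix $I_p$. Its scale is
$w^2=1-\lambda r/p$, and for $r\le p/2$,
\begin{equation}\label{delta}
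 \delta=\frac{\lambda^2}{w^4}\,\frac rp\Big(1-\frac rp\Big)
 \ge\frac{\lambda^2r}{2p}.
\end{equation}
We draw $U$ uniformly, and independently of $\pi$ when $\pi$ is random. Let
$Q_n=\E P_{U,\pi}^{\otimes n}$ be the resulting law of the sample, and let
$P_n=\cN(0,I_p)^{\otimes n}$. In the next two propositions $p/n\to c$, and
$\lambda_0\in(0,1/2]$ is a sufficiently small constant depending only on $c$.

\begin{proposition}\label{pr:cube}
Let $1\le r\le\log_2n$ and $\lambda=\lambda_0$, and let $\pi$ be uniform on
$\{-1,1\}^r$. Then $\|Q_n-P_n\|_{\rm TV}\to0$.
\end{proposition}

\begin{proposition}\label{pr:frame}
Let $k$ be an integer with $\sqrt{n\log n}\le k\le n/\log^2n$, and put
\[
 N=n/k,\qquad L=(\log N)/100,\qquad r=\lfloor\sqrt{nL}\rfloor,\qquad
 \lambda=\lambda_0/\sqrt N .
\]
Let $\xi$ be $\sqrt k$ times the first $r$ columns of a Haar matrix in $SO(k)$,
with rows $\xi_1',\ldots,\xi_k'$. Let $\pi$ be uniform on
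$\{\pm\xi_1,\ldots,\pm\xi_k\}$. Then $\|Q_n-P_n\|_{\rm TV}\to0$.
\end{proposition}

The vectors in Proposition~\ref{pr:frame} form a tight frame, that is,
$\sum_j\xi_j\xi_j'=kI_r$. The means have average squared length
$\lambda r\asymp\sqrt{k\log N}$. For $k\le n^{1-\gamma}$ this is the order of
the clustering threshold recalled above. They are, however, crowded into
$r<k$ dimensions. This raises the squared Frobenius norm of their covariance
matrix from $(\lambda r)^2/k$ to $(\lambda r)^2/r$, and produces the second term
of \eqref{rate}.

\section{A sphericity test that attains the bound}\label{sec:test}

The difference of two observations with the same label is free of the means.
Such pairs cannot always be identified. We therefore select pairs whose
remaining mean differences have a second moment matrix with small Frobenius
norm.

Split the sample into two parts of size $n_1=\lfloor n/2\rfloor$. Under (d2),
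replace $K$ by $\min\{K,\lfloor n/(8\log n)\rfloor\}$; this does not change the
class or increase $\rho_n$. Put
\[
 m=\lfloor n/25\rfloor,\qquad d=\min(K,m),\qquad s_n=2(\sqrt n+\sqrt p).
\]
The first two steps below are applied to each part separately. Its $n_1\times p$
data matrix is denoted by $X$.

\medskip\noindent{\em Scales.}\quad
Under (d1), let $\hat w_i^2=\min_{j\ne l}|\x_j-\x_l|^2/(2p)$ for all $i$. Under
(d2), let $\mathcal I_i=\{j\ne i:|\x_i-\x_j|^2\le3\kappa p\}$ and
\[
 \hat w_i^2=\frac1p\min_{j\in\mathcal I_i}\
 \max_{l\in\mathcal I_i\setminus\{j\}}(\x_i-\x_j)'(\x_i-\x_l),
\]
with $\hat w_i^2=1$ if $\mathcal I_i$ has fewer than two elements. The latter
estimator is a variant of the neighbour-based correction of \citet{BGLRV20}.
Write $\hat W^2={\rm diag}(\hat w_i^2)$.

\medskip\noindent{\em Pairs.}\quad
Let $\cG$ be the set of labellings $g\in\{1,\ldots,K\}^{n_1}$ that admit $m$
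disjoint pairs $(i,j)$ with $g_i=g_j$. For each $g\in\cG$ fix such pairs. Let
$D_g$ be the $m\times n_1$ matrix with rows $(e_i-e_j)'/\sqrt2$, where $(e_i)$
is the canonical basis, so that $D_gD_g'=I_m$. For $g,g'\in\cG$, fix an
$m\times d$ matrix $V=V_{g,g'}$ with orthonormal columns whose range contains
$D_gy$ for every $y\in\RR^{n_1}$ that is constant on the classes of $g'$.
Define
\[
 \hat\Lambda=V'D_g\hat W^2D_g'V,\qquad
 F(g,g')=\|V'D_gXX'D_g'V-p\hat\Lambda\|_F^2-p(\tr\hat\Lambda)^2 .
\]
Call $g$ {\em admissible} if $\|D_gX\|\le\kappa s_n$. Let $\hat g$ minimize
$\max_{g'\in\cG}F(g,g')$ over the admissible $g$. Ties, and the case in which no
$g$ is admissible, are settled by a fixed rule. Finally put
\[
 S=X'D_{\hat g}'D_{\hat g}X/m,\qquad \mathring S=S-(\tr S/p)I_p .
\]

\noindent{\em Statistic.}\quad
With $\mathring S_1,\mathring S_2$ computed from the two parts, let
$\hat\delta=\langle\mathring S_1,\mathring S_2\rangle/p$.

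\begin{theorem}\label{th:upper}
Suppose that Assumptions (a)--(d) hold, and let $\ep_n/\rho_n\to\infty$. The
following statements hold uniformly over the class.
\begin{itemize}
\item[1).] Under $H_0$, $\hat\delta=O_P(\rho_n)$.
\item[2).] If $\delta\ge\ep_n$, then
$\hat\delta\ge(\kappa^{-2}-o_P(1))\,\delta$.
\end{itemize}
Hence both error probabilities of the test that rejects when
$\hat\delta>\ep_n/(2\kappa^2)$ tend to zero uniformly, and $\cR_n(\ep_n)\to0$.
\end{theorem}

The proof is in Section~\ref{ssec:th2}. For large $n$ we have
$\underline\rho_n\ge\sqrt\gamma\,\rho_n$ when $K\le n^{1-\gamma}$, and
$\underline\rho_n\ge\rho_n/(\log n)^{5/2}$ in all cases. The two theorems
therefore give the following conclusions.

\begin{corollary}
Suppose that Assumptions (a)--(d) hold.
\begin{itemize}
\item[1).] If $K\le n^{1-\gamma}$ for a fixed $\gamma\in(0,1)$, then $\rho_n$ is
the minimax separation rate: $\cR_n(c_0\sqrt\gamma\rho_n)\to1$, while
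$\cR_n(\ep_n)\to0$ whenever $\ep_n/\rho_n\to\infty$.
\item[2).] For all $2\le K\le n$, $\cR_n(c_0\rho_n/(\log n)^{5/2})\to1$.
\item[3).] The risk $\cR_n(\ep_n)$ tends to zero for every sequence with
$n\ep_n\to\infty$ if and only if $K$ is bounded.
\end{itemize}
\end{corollary}

We have not closed the logarithmic gap for $K=n^{1-o(1)}$. The test searches over
exponentially many labellings. Its purpose is to show that the lower bound is
sharp, and we make no claim about polynomial-time tests.

\section{Proofs}\label{sec:proofs}

Throughout, $n$ is large, and $C$ denotes a positive constant that may change
from line to line. It depends only on $c$, and in Section~\ref{ssec:th2} also on
$\kappa$. The $L^q$ norm of a random variable is $\|\cdot\|_q$.

\subsection{Known inequalities}

\begin{lemma}\label{le:known}
{\rm (i)} Let $F$ be a locally Lipschitz function of a standard normal vector,
or of $\sqrt k\,O$ with $O$ a Haar matrix in $SO(k)$, or of two independent such
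matrices. Gradients refer to the Euclidean or Frobenius norm. Then, with an
absolute constant $C$,
\begin{equation}\label{AS}
 \|F-\E F\|_q\le C\sqrt q\,\big\||\nabla F|\big\|_q,\qquad q\ge2 .
\end{equation}
In particular, if $|\nabla F|\le\ell$, then
\begin{equation}\label{conc}
 P(|F-\E F|>t)\le2e^{-t^2/(C\ell^2)},\qquad \E e^{F-\E F}\le e^{C\ell^2},
\end{equation}
and if moreover $\ell\le1/C$, then
\begin{equation}\label{square}
 \E e^{F^2}\le\exp\{2(\E F)^2+C\ell^2\}.
\end{equation}
{\rm (ii)} If $o_1,\ldots,o_k$ are the rows of a Haar matrix in $SO(k)$ and
$f\ge0$, then $\E\prod_jf(o_j)\le\{\E f(o_1)^2\}^{k/2}$.

\smallskip\noindent
{\rm (iii)} Let $Z$ have the standard normal law conditioned on a set of
probability $a>0$. Then $Z$ can be coupled with a standard normal $Z^0$ so that
$\E|Z-Z^0|^2\le2\log(1/a)$.
\end{lemma}

Inequality \eqref{AS} is the moment bound of \citet{AS94}, applied to the
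logarithmic Sobolev inequalities for the normal law and for $SO(k)$
\citep[Chapter 5]{Meckes19}. Part (ii) is Proposition~9 in the arXiv version of
\citet{BCLM11}, applied to the coordinate axes. Part (iii) follows from the
transportation inequality of \citet{Tal96}.

Let $U,\tilde U$ be independent and uniform, with $r<p$. Then $R=U'\tilde U$ is
distributed as an $r\times r$ corner of a Haar matrix in $SO(p)$. Its law is
symmetric, $\E\|R\|_F^2=r^2/p$, and a net argument with \eqref{conc} gives
$\E\|R\|\le C\sqrt{r/p}$. From \eqref{square},
\begin{equation}\label{Rexp}
 \E\exp(t\|R\|_F^2)\le\exp(Ctr^2/p),\qquad0\le t\le p/C .
\end{equation}

\subsection{Two key lemmas}

For an $r\times r$ matrix $B$ with $\|B\|\le1/2$, write
\[
 b=\|B\|_F,\quad\beta=\|B\|,\quad G=(I-BB')^{-1}B,\quad A=BG',\quad
 \tilde A=B'G .
\]
Then $GG'=A+A^2$ and $G'G=\tilde A+\tilde A^2$. Also $\|G\|\le4\beta/3$ and
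$\|G\|_F\le4b/3$. For $y,\eta\in\RR^r$ put
\[
 u=y'G\eta,\qquad
 v=-\tfrac12\{\log\det(I-BB')+y'Ay+\eta'\tilde A\eta\},\qquad
 M_B(y,\eta)=e^{u+v}.
\]
Note that $v\le b^2$, and that $v$ is even in each argument. The function $M_B$
is Mehler's kernel. It is the density of a jointly normal pair with standard
marginals and cross-covariance $B$, relative to an independent pair.

\begin{lemma}\label{le:mehler}
Let $\phi_{U,y}$ and $\phi$ be the densities of
$\cN(\sqrt\lambda Uy,I_p-\lambda UU')$ and $\cN(0,I_p)$. Then
$\int\phi_{U,y}\,\phi_{\tilde U,\eta}/\phi=M_B(y,\eta)$, where
$B=\lambda U'\tilde U$.
\end{lemma}

\begin{proof}
Take independent standard normal vectors $\x,\zeta,\tilde\zeta$. Set
$y=\sqrt\lambda U'\x+\sqrt{1-\lambda}\,\zeta$ and
$\eta=\sqrt\lambda\tilde U'\x+\sqrt{1-\lambda}\,\tilde\zeta$. These vectors are
standard normal with cross-covariance $B$, and they are independent given $\x$.
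The density of $\x$ given $y$ is $\phi_{U,y}$, and that given $\eta$ is
$\phi_{\tilde U,\eta}$. By Bayes' formula, the integral is the joint density of
$(y,\eta)$ divided by the product of its marginals.
\end{proof}

Let $\nu$ be the law of the first $r$ coordinates of a uniform point on the
sphere of radius $\sqrt k$ in $\RR^k$. This is the law of each $\xi_j$ in
Proposition~\ref{pr:frame}.

\begin{lemma}\label{le:sphere}
If $b\le1$ and $k\ge\max(r,8)$, then for every $\eta\in\RR^r$,
\[
 \Big|\int\cosh(u)e^v\,\nu(dy)-1\Big|\le C(|B\eta|^2+b^2)^2/k .
\]
The same bound holds with $y,\eta$ exchanged and $B'$ in place of $B$.
\end{lemma}

\begin{proof}
By symmetry of $\nu$, the integral equals $\int M_B(y,\eta)\nu(dy)$. As a
function of $y$, $M_B$ is the density of $\cN(B\eta,I-BB')$ relative to
$\cN(0,I)$. Pad $B\eta$ and $BB'$ with zeros to dimension $k$, and let
$Y\sim\cN(B\eta,I_k-BB')$. In polar coordinates the integral is seen to be
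$f(k)/f_k(k)$, where $f$ and $f_k$ are the densities of $|Y|^2$ and $\chi^2_k$.

Let $s_i\le1/4$ be the eigenvalues of $BB'$, and let $a_i$ be the coordinates of
$B\eta$ in its eigenbasis. The characteristic function of $|Y|^2$ is
$(1-2{\rm i}t)^{-k/2}\Gamma(\tau)$, where
\[
 \tau=\frac{2{\rm i}t}{1-2{\rm i}t},\qquad
 \log\Gamma(\tau)=\frac12\sum_i\Big\{\frac{a_i^2\tau}{1+s_i\tau}
 -\log(1+s_i\tau)\Big\}.
\]
Both $0$ and $\tau$ lie in the disc $\{\Re\tau\le-|\tau|^2\}$. On this disc
$|\tau|\le1$ and $\Re\{\tau/(1+s_i\tau)\}\le0$, so $|\Gamma|\le C$.
Differentiating $\log\Gamma$ twice then gives
$|\Gamma''|\le C(|B\eta|^2+b^2)^2$ on the disc. Hence
\[
 |\Gamma(\tau)-1-\Gamma'(0)\tau|\le C(|B\eta|^2+b^2)^2t^2 .
\]
Now invert the Fourier transform at the point $k$. The constant term gives
$f_k(k)$. The linear term gives $\Gamma'(0)\{f_{k+2}(k)-f_k(k)\}$, which is zero
because $f_{k+2}(s)=sf_k(s)/k$. For the remainder, use
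$\int t^2(1+4t^2)^{-k/4}dt\le Ck^{-3/2}$ and $f_k(k)\ge1/(C\sqrt k)$.
\end{proof}

\subsection{Proof of Proposition \ref{pr:cube}}

It suffices to show that $\int(dQ_n/dP_n)^2dP_n\le1+o(1)$. By
Lemma~\ref{le:mehler}, this second moment is $\E\,\overline M^{\,n}$. Here
$B=\lambda_0R$, and $\overline M$ is the average of $\cosh(u)e^v$ over
$y,\eta\in\{-1,1\}^r$.

The moment generating function of a random sign vector is dominated by that of a
standard normal vector. Applying this to $y$ and then to $\eta$ gives
\[
 \overline M\le e^{b^2}\det(I-GG')^{-1/2}\le e^{C_1b^2},
\]
with an absolute constant $C_1$. For small $\lambda_0$, \eqref{Rexp} yields
\[
 \E\,\overline M^{\,n}1\{b>n^{-1/3}\}\le e^{-C_1n^{1/3}}\E e^{2C_1nb^2}
 \le e^{-C_1n^{1/3}+Cr^2}\to0 .
\]
If $b\le n^{-1/3}$, then $|u|\le Crb$ and $|v|\le Crb^2$, so
$\cosh(u)e^v=1+u^2/2+v+O(r^4b^4)$. The average of $u^2$ is $b^2+O(b^4)$, and
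that of $v$ is $-b^2/2+O(b^4)$. Hence $\overline M=1+O(r^4n^{-4/3})$, and
$\overline M^{\,n}\to1$ uniformly on this event. \qed

\subsection{Proof of Proposition \ref{pr:frame}}

Note that $\log^2n\le N\le\sqrt n$, $L\to\infty$, $e^L=N^{1/100}$ and $r<k$.

\medskip\noindent{\em Step 1: conditioning and truncation.}\quad
Generate observation $i$ from a uniform index $j_i\in\{1,\ldots,k\}$ and an
independent random sign. Let $\mathcal B$ be the event that no index is used
more than $2N$ times. Then $P(\mathcal B^c)\le ke^{-N/3}\to0$. It is therefore
enough to bound by $1+o(1)$ the second moment of the likelihood ratio of the law
conditioned on $\mathcal B$.

Let $(\tilde U,\eta,(l_i),\tilde{\mathcal B})$ be an independent copy of
$(U,\xi,(j_i),\mathcal B)$. Thus $\eta$ is now a $k\times r$ matrix with rows
$\eta_l'$. Put $B=\lambda R$, and let $u_{jl},v_{jl}$ be the values of $u,v$ at
$(\xi_j,\eta_l)$. After averaging over the signs, Lemma~\ref{le:mehler} shows
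that the second moment equals
\begin{equation}\label{second}
 P(\mathcal B)^{-2}\,\E\Big[1_{\mathcal B}1_{\tilde{\mathcal B}}
 \prod_{i=1}^n\cosh(u_{j_il_i})\,e^{v_{j_il_i}}\Big].
\end{equation}

Define an even $C^1$ function $\psi$ by $\psi(0)=1$ and
$\psi'(t)=\sinh(t)\min\{1,(L+1-|t|)_+\}$. It equals $\cosh$ on $[-L,L]$, and
\begin{gather}
 \psi(t)\le\cosh t\le\psi(t)e^{(|t|-L)_+},\qquad
 0\le\psi(t)-1\le Ce^L\min(1,t^2),\label{psi1}\\
 |\psi'(t)-t|\le Ce^L|t|\min(1,t^2).\label{psi2}
\end{gather}
Put
\[
 \chi=\frac1{k^2}\sum_{j,l}\psi(u_{jl})e^{v_{jl}}-1,\qquad
 \Omega=\max_{\mathcal M}\sum_{(j,l)\in\mathcal M}(|u_{jl}|-L)_+ ,
\]
where $\mathcal M$ ranges over the matchings between two copies of
$\{1,\ldots,k\}$.

On $\mathcal B\cap\tilde{\mathcal B}$, the edges $(j_i,l_i)$ form a bipartite
multigraph with degrees at most $2N$. By K\"onig's edge colouring theorem, it
is a union of at most $2N$ matchings. Hence
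$\sum_i(|u_{j_il_i}|-L)_+\le2N\Omega$. Apply \eqref{psi1}, drop the indicators
and average over the indices. The expectation in \eqref{second} is then at most
\[
 \E\,e^{2N\Omega}(1+\chi)^n\le
 \{\E e^{4N\Omega}\}^{1/2}\{\E(1+\chi)^{2n}\}^{1/2}.
\]
We show that both factors are at most $1+o(1)$.

\medskip\noindent{\em Step 2: the matching term.}\quad
Let $\Pi$ be the $k\times k$ matrix of a matching with $s\ge1$ edges, each
carrying a sign $\pm1$. Then $\sum_{j,l}\Pi_{jl}u_{jl}=\langle G,Y\rangle$, where
$Y=\xi'\Pi\eta$. The map $R\mapsto G=\sum_{i\ge0}(BB')^iB$ is odd, and it is
$3\lambda$-Lipschitz in Frobenius norm on $\{\|R\|\le1\}$. So, given $\xi$ and
$\eta$, \eqref{conc} yields
\[
 \E_R\,e^{4N\langle G,Y\rangle}\le\exp(CN^2\lambda^2\|Y\|_F^2/p)
 \le\exp(C\lambda_0^2\|Y\|_F^2/k).
\]
Since $\|\xi\|=\|\eta\|=\sqrt k$, the function $\|Y\|_F/\sqrt k$ is
$\sqrt2$-Lipschitz in $(\xi,\eta)$. Since
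$\E\,\xi_j'\xi_{j'}=r1\{j=j'\}$, its second moment is $sr^2/k\le sNL$. For small
$\lambda_0$, \eqref{square} therefore gives
$\E e^{4N\langle G,Y\rangle}\le e^{sNL}$.

Either $\Omega=0$, or $\Omega=\langle G,Y\rangle-sL$ for one such $\Pi$. There
are at most $(2k^2)^s$ signed matchings with $s$ edges. Consequently
\[
 \E e^{4N\Omega}\le1+\sum_{s\ge1}(2k^2e^{-3NL})^s=1+o(1).
\]

\medskip\noindent{\em Step 3: atypical $R$.}\quad
Tightness of the two frames gives $k^{-2}\sum u_{jl}^2=\|G\|_F^2$. By
\eqref{psi1} and $v\le b^2$, it follows that $1+\chi\le\exp(Ce^Lb^2)$. As
$e^L\lambda^2\to0$, \eqref{Rexp} gives
\[
 \E(1+\chi)^{4n}\le\exp(CnLe^L/N).
\]
Call $R$ {\em typical} if $\|R\|\le N^{-1/4}$ and $\|R\|_F\le2r/\sqrt p$. Since
$\sqrt{r/p}=o(N^{-1/4})$ and $r^2\ge n$, \eqref{conc} bounds the probability of
an atypical $R$ by $4\exp\{-n/(C\sqrt N)\}$. Moreover $Le^L/N=o(N^{-1/2})$. By
the Cauchy--Schwarz inequality, atypical $R$ contribute $o(1)$ to
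$\E(1+\chi)^{2n}$.

From now on fix a typical $R$. Then $\beta\le N^{-3/4}$ and $b^2\le CL/N$.
Uniformly in such $R$,
\begin{equation}\label{small}
 \omega:=Ne^L\beta b\to0,\qquad Ne^Lb^4\to0,\qquad\sqrt N\beta^2\to0 .
\end{equation}
It remains to prove that $\E_{\xi,\eta}\,e^{2n\chi}\le1+o(1)$ uniformly.

\medskip\noindent{\em Step 4: removing the quadratic term.}\quad
For $y,\tilde y\in\RR^r$, with $u,v$ evaluated at $(y,\tilde y)$, let
\[
 H=\tfrac12\big(u^2-|G'y|^2-|G\tilde y|^2+\|G\|_F^2\big),\qquad
 h(y,\tilde y)=\psi(u)e^v-1-H .
\]
In either variable, $H$ averages to zero under any law with second moment matrix
$I_r$. This applies to $\nu$ and to the empirical laws of both frames. Thus
\[
 n\chi=\sum_{j=1}^kf(\xi_j),\qquad\text{where}\quad
 f(y)=f_\eta(y)=\frac Nk\sum_{l=1}^kh(y,\eta_l).
\]
Differentiation gives
\begin{equation}\label{grad}
 \nabla_yh=a\,G\tilde y+(a^*A+A^2)y,\qquad
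 \nabla_{\tilde y}h=a\,G'y+(a^*\tilde A+\tilde A^2)\tilde y ,
\end{equation}
where $a=\psi'(u)e^v-u$ and $a^*=1-\psi(u)e^v$. Since $v\le1$,
\eqref{psi1} and \eqref{psi2} imply
\begin{equation}\label{coef}
 |a|\le Ce^L|u|\min(1,u^2+|v|),\qquad |a^*|\le Ce^L\min(1,u^2+|v|).
\end{equation}
Also $|Ay|\le\beta|G'y|$ and $|\tilde A\tilde y|\le\beta|G\tilde y|$.

For $y\sim\nu$, any matrix $T$ and $q\ge2$, \eqref{AS} gives
\begin{equation}\label{mom}
 \big\||Ty|\big\|_q\le C\sqrt q\,\|T\|_F .
\end{equation}
Under $\nu\otimes\nu$ we thus have $\|u\|_q\le Cqb$ and $\|v\|_q\le Cqb^2$.
Together with \eqref{grad}, \eqref{coef} and $\beta\le b$, this shows that
\begin{equation}\label{gradmom}
 \big\||\nabla_{\tilde y}h|\big\|_{L^4(\nu\otimes\nu)}\le Ce^Lb^4 .
\end{equation}

\medskip\noindent{\em Step 5: integration over $\xi$.}\quad
Fix $\eta$, and let $a_l,a_l^*$ be the values of $a,a^*$ at $(y,\eta_l)$. By
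\eqref{coef} and tightness,
\begin{equation}\label{suma}
 \Big(\sum_la_l^2\Big)^{1/2}\le Ce^L\sqrt k\,|G'y| .
\end{equation}
Since $|\sum_la_l\eta_l|\le\sqrt k(\sum_la_l^2)^{1/2}$, we obtain
$|\nabla f(y)|\le CNe^L\beta|G'y|$. Let $\bar f=\int f\,d\nu$. From \eqref{AS}
and \eqref{mom}, $\|f-\bar f\|_{L^q(\nu)}\le Cq\omega$ for all $q\ge2$, so
$\int e^{8|f-\bar f|}d\nu\le C$. The inequality $e^t\le1+t+t^2e^{|t|}$ and the
Cauchy--Schwarz inequality now give
\[
 \int e^{4f}d\nu\le\exp\big(4\bar f+C\|f\|_{L^4(\nu)}^2\big).
\]
By $\psi\le\cosh$ and Lemma~\ref{le:sphere},
$k\bar f\le C(N/k)\sum_l(|B\eta_l|^2+b^2)^2$. Lemma~\ref{le:known}(ii)
therefore yields
\begin{equation}\label{afterxi}
 \E_\xi\,e^{2n\chi}\le\Big(\int e^{4f}d\nu\Big)^{k/2}
 \le\exp\{C(Nb^4+\Psi_1^2+\Psi_2^2)\},
\end{equation}
where
\[
 \Psi_1(\eta)=\Big(\frac Nk\sum_l|B\eta_l|^4\Big)^{1/2},\qquad
 \Psi_2(\eta)=\sqrt k\,\|f_\eta\|_{L^4(\nu)} .
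\]

\medskip\noindent{\em Step 6: integration over $\eta$.}\quad
We show that the means and the gradients of $\Psi_1$ and $\Psi_2$ tend to zero
uniformly. First, $\E\Psi_1^2\le CNb^4$ by \eqref{mom}. As $|\eta_l|\le\sqrt k$,
we also have $|\nabla\Psi_1|\le2\sqrt N\beta^2$. Both bounds tend to zero by
\eqref{small}.

Next let $T$ be a $k\times r$ matrix with rows $t_l'$ and $\|T\|_F=1$. The
derivative of $f_\eta(y)$ with respect to $\eta$ in the direction $T$ is
\[
 \frac Nk\sum_l\big\{a_l\,y'Gt_l+t_l'(a_l^*\tilde A+\tilde A^2)\eta_l\big\}.
\]
By \eqref{suma} and $\sum_l|G\eta_l|^2=k\|G\|_F^2$, its absolute value is at most
\[
 CNe^Lk^{-1/2}\big(|G'y|\,|TG'y|+\beta b\big).
\]
Since $\|TG'\|_F\le C\beta$, \eqref{mom} bounds its $L^4(\nu)$ norm by
$C\omega/\sqrt k$. Hence $|\nabla\Psi_2|\le C\omega\to0$.

Finally, $\E\Psi_2\le\sqrt k\|f-\E_\eta f\|_4+\sqrt k\|\E_\eta f\|_4$, where the
norms are taken over both $y\sim\nu$ and $\eta$. For fixed $y$,
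\[
 |\nabla_\eta f|^2=(N/k)^2\sum_l|\nabla_{\tilde y}h(y,\eta_l)|^2 .
\]
By \eqref{AS}, Minkowski's inequality and \eqref{gradmom}, the first term is at
most $CNe^Lb^4\to0$. For the second term, Lemma~\ref{le:sphere} gives
\[
 |\E_\eta f(y)|\le\frac{CN}{k}(|B'y|^2+b^2)^2
 +CN\int e^{|u|}1\{|u|>L\}\,\nu(d\tilde y).
\]
The bound $\|u\|_q\le Cqb$ implies $P(|u|>t)\le Ce^{-t/(Cb)}$. As $b\to0$ and
$\sqrt kN\le n$, it follows that
\[
 \sqrt k\|\E_\eta f\|_4\le CNb^4+Cn\,e^{-L/(Cb)} .
\]
This tends to zero, because $L/b\ge\sqrt{NL}/C\ge\sqrt L(\log n)/C$.

By \eqref{square} and the Cauchy--Schwarz inequality, the right-hand side of
\eqref{afterxi} has expectation $1+o(1)$, uniformly over typical $R$. This
completes the proof. \qed

\subsection{Proof of Theorem \ref{th:lower}}\label{ssec:th1}

In both propositions $r/p\to0$, so the mixtures \eqref{family} satisfy
Assumption (c). We use at most $K_*$ equally weighted components, so they belong
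to both classes in Assumption (d). So does $\cN(0,I_p)$.

Take $r=\lfloor\log_2K_*\rfloor$ in Proposition~\ref{pr:cube}. By \eqref{delta},
$\delta\ge(\log K)/(Cn)$. If $K\le3\sqrt{n\log n}$, this is at least
$\underline\rho_n/C$. Indeed, $K\sqrt{(\log n)/n}$ is at most $1$ when
$K\le n^{1/4}$, and at most $12\log K$ in the rest of this range.

If $K>3\sqrt{n\log n}$, Proposition~\ref{pr:frame} also applies, with
$k=\lfloor K_*/2\rfloor$. It gives
\[
 \delta\ge\frac{\lambda_0^2\,k\lfloor\sqrt{nL}\rfloor}{2np}
 \ge\frac{K_*\sqrt{\log(n/K_*)}}{Cn^{3/2}} .
\]
For each $n$ choose the available family with the larger $\delta$. Then
$\delta\ge c_0\underline\rho_n$, and the risk of every test is at least
$1-\|Q_n-P_n\|_{\rm TV}\to1$. \qed

\subsection{Proof of Theorem \ref{th:upper}}\label{ssec:th2}

All bounds below are uniform over the class. Steps 1--3 concern one part of the
sample. Write its data matrix as $X=\Theta+WZ\Sigma^{1/2}$, where $\Theta$ has
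rows $\theta_i'=\mu_{J_i}'$, $W={\rm diag}(w_i)$, and $Z$ is standard normal. Let
$g^*=(J_i)$ be the true labelling, after discarding labels of weight zero.

\medskip\noindent{\em Step 1: labels and scales.}\quad
By concavity and $K\le n$, the expected number of distinct labels is at most
\[
 n\{1-(1-1/n)^{n_1}\}=(1-e^{-1/2}+o(1))\,n .
\]
By the bounded differences inequality, there are at most $0.4n$ distinct labels
with probability tending to one. There are then at least
$(n_1-0.4n)/2\ge m$ disjoint pairs with equal labels, so $g^*\in\cG$. Under
(d2), a binomial tail bound and a union bound show that every label of positive
weight occurs at least three times, with probability tending to one. From now
on we condition on the labels and scales of both parts, and assume these
properties.

Let $\zeta_i=w_i\Sigma^{1/2}\z_i$. By Bernstein's inequality and normal tail
bounds, with probability tending to one we have, for all $i,j,l$,
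\[
 \big|\zeta_i'\zeta_j-pw_i^21\{i=j\}\big|\le C\sqrt{n\log n},\qquad
 |\zeta_i'(\theta_j-\theta_l)|\le C|\theta_j-\theta_l|\sqrt{\log n}.
\]
We claim that on this event
\begin{equation}\label{scales}
 \max_i|\hat w_i^2-w_i^2|\le C\sqrt{(\log n)/n}.
\end{equation}
For $i\ne j$,
\[
 |\x_i-\x_j|^2\ge\tfrac12|\theta_i-\theta_j|^2+p(w_i^2+w_j^2)-C\sqrt{n\log n},
\]
and $|\x_i-\x_j|^2\le p(w_i^2+w_j^2)+C\sqrt{n\log n}$ if $J_i=J_j$. This proves
\eqref{scales} under (d1).

Under (d2), the same bounds show that $\mathcal I_i$ contains every $j\ne i$ with
$J_j=J_i$, and that $|\theta_i-\theta_j|\le C\sqrt n$ for $j\in\mathcal I_i$.
For distinct $j,l\in\mathcal I_i$, therefore,
\[
 (\x_i-\x_j)'(\x_i-\x_l)=(\theta_i-\theta_j)'(\theta_i-\theta_l)+pw_i^2
 +O(\sqrt{n\log n}).
\]
Choosing $j$ with $J_j=J_i$ bounds $\hat w_i^2$ from above. For an arbitrary $j$,
choosing $l\ne j$ with $J_l=J_i$ bounds it from below. This proves
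\eqref{scales}.

\medskip\noindent{\em Step 2: the selected pairs.}\quad
Let $\cG_0=\{g\in\cG:\|D_g\Theta\|\le2\kappa s_n\}$, which is a non-random set.
The event $\|Z\|\le s_n$ has probability tending to one. On it, $g^*$ is
admissible and every admissible $g$ lies in $\cG_0$.

Fix $g\in\cG_0$ and $g'\in\cG$. Put $\Theta_V=V'D_g\Theta$,
$\Xi=V'D_gWZ\Sigma^{1/2}$, $\Lambda=V'D_gW^2D_g'V$ and
\[
 \Phi=\|(\Theta_V+\Xi)(\Theta_V+\Xi)'-p\Lambda\|_F .
\]
The constant, linear and centred quadratic parts of the matrix inside the norm
are orthogonal in $L^2$. So $\E\Phi^2=q+e$, where
\begin{align*}
 q&=q(g,g')=\|\Theta_V\Theta_V'\|_F^2+\E\|\Theta_V\Xi'+\Xi\Theta_V'\|_F^2,\\
 e&=\E\|\Xi\Xi'-p\Lambda\|_F^2
 =p(1+\delta)\{(\tr\Lambda)^2+\tr\Lambda^2\}\le Cnd^2 .
\end{align*}

On $\{\|Z\|\le s_n\}$, $\Phi$ is a $C\sqrt n$-Lipschitz function of $Z$. Extend it
to a function $\tilde\Phi$ on the whole space with the same Lipschitz constant.
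By \eqref{AS}, $\Var\,\tilde\Phi\le Cn$ and
$\Var\,\Phi\le C\E\|\Theta_V+\Xi\|^2\le Cn$. The two variables agree with
probability at least $1/2$. Chebyshev's inequality then gives
$|\E\tilde\Phi-\sqrt{q+e}|\le C\sqrt n$.

Put $\Delta=n\sqrt{\log K}$, so that $n^3\rho_n=\Delta^2+K\sqrt n\,\Delta$.
Apply \eqref{conc} to $\tilde\Phi$, and take a union bound over the at most
$K^n$ pairs $(g,g')$. With probability tending to one,
\begin{equation}\label{Phi}
 |\Phi-\sqrt{q+e}|\le C\Delta\qquad\text{for all }g\in\cG_0,\ g'\in\cG .
\end{equation}

For $2\le K\le n$ we have $d\log n\le Cn\log K$. Hence \eqref{scales} gives
\[
 p\|\hat\Lambda-\Lambda\|_F\le C\sqrt{nd\log n}\le C\Delta,\qquad
 p\,|(\tr\hat\Lambda)^2-(\tr\Lambda)^2|\le Cd^2\sqrt{n\log n}
 \le CK\sqrt n\,\Delta .
\]
So \eqref{Phi} remains true when $\Lambda$ is replaced by $\hat\Lambda$ in
$\Phi$. Pass to squares, and use
\[
 C\Delta\sqrt{q+e}\le q/2+C'(\Delta^2+K\sqrt n\,\Delta),\qquad
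 p(1+\delta)\tr\Lambda^2\le CnK .
\]
We obtain, for all $g\in\cG_0$ and $g'\in\cG$,
\begin{equation}\label{crit}
 \big|F(g,g')-q-p\delta(\tr\Lambda)^2\big|\le q/2+Cn^3\rho_n .
\end{equation}

Under (d1), the term $p\delta(\tr\Lambda)^2=p\delta d^2w^4$ does not depend on
$(g,g')$. Under (d2) it is at most $Cn^3\delta/\log^2n$, since
$d\le n/(8\log n)$. Moreover $q(g^*,g')=0$ for every $g'$, and
$F(\hat g,g^*)\le\max_{g'}F(g^*,g')$ by the definition of $\hat g$. Thus
\eqref{crit} gives
\[
 q(\hat g,g^*)\le Cn^3(\rho_n+\delta/\log^2n).
\]
The columns of $D_{\hat g}\Theta$ lie in the range of $V_{\hat g,g^*}$.
Consequently, with probability tending to one, $\hat g\in\cG_0$ and
\begin{equation}\label{bias}
 \|\Theta'D_{\hat g}'D_{\hat g}\Theta/m\|_F^2\le Cn(\rho_n+\delta/\log^2n).
\end{equation}

\medskip\noindent{\em Step 3: the effect of selection on the noise.}\quad
The pairs depend on $Z$. We control this dependence through the entropy of
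$\hat g$, in the spirit of \citet{RZ16}. Apply Lemma~\ref{le:known}(iii) on each
event $\{\hat g=g\}$. This produces a standard normal matrix $Z^0$,
{\em independent of} $\hat g$, with
\[
 \E\|Z-Z^0\|_F^2\le2\sum_gP(\hat g=g)\log\frac1{P(\hat g=g)}\le2n\log K .
\]
Define $S^0$ as $S$, with the same $\hat g$ but with $Z^0$ in place of $Z$. The
operator norms of $Z$, $Z^0$ and $D_{\hat g}\Theta$ are $O_P(\sqrt n)$. Hence
$\|S\|=O_P(1)$ and $\|S-S^0\|_F^2=O_P(\log K)$. Moreover,
\[
 \E(S^0\mid\hat g)=\bar w^2\Sigma+\Theta'D_{\hat g}'D_{\hat g}\Theta/m,\qquad
 \bar w^2=\tr(D_{\hat g}W^2D_{\hat g}')/m\in[\kappa^{-1},\kappa].
\]
Let $\mathcal E$ be the traceless part of $S^0-\E(S^0\mid\hat g)$. Taking the
traceless part does not increase the Frobenius norm, so \eqref{bias} gives
\begin{equation}\label{dec}
 \mathring S=\bar w^2(\Sigma-I_p)+\mathcal D+\mathcal E,\qquad
 \|\mathcal D\|_F^2/p=O_P(\rho_n+\delta/\log^2n).
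\end{equation}

For a fixed symmetric traceless matrix $T$, the variable
$\langle\mathcal E,T\rangle$ is, given $\hat g$, the sum of a centred quadratic
form and a linear form in $Z^0$. Their variances are at most $C\|T\|_F^2/m$ and
$C\|D_{\hat g}\Theta\|^2\|T\|_F^2/m^2$, respectively. Therefore
\begin{equation}\label{noise}
 \E\big(\langle\mathcal E,T\rangle^2\mid\hat g\big)\le C\|T\|_F^2/n
 \qquad\text{on }\{\hat g\in\cG_0\}.
\end{equation}

\medskip\noindent{\em Step 4: the statistic.}\quad
Construct the couplings independently for the two parts, which we index by $1$
and $2$. The matrices $\mathring S_2$ and $\mathring S_1-\mathcal E_1$ have
Frobenius norm $O_P(\sqrt n)$. Applying \eqref{noise} to one part, conditionally
on the other, gives
\[
 \langle\mathcal E_1,\mathring S_2\rangle=O_P(1),\qquad
 \langle\mathring S_1-\mathcal E_1,\mathcal E_2\rangle=O_P(1).
\]
By \eqref{dec},
\[
 \hat\delta=\frac1p\big\langle\bar w_1^2(\Sigma-I_p)+\mathcal D_1,\
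 \bar w_2^2(\Sigma-I_p)+\mathcal D_2\big\rangle+O_P(1/n).
\]
If $\delta=0$, the right-hand side is $O_P(\rho_n)$. If $\delta\ge\ep_n$, then
$\|\mathcal D_1\|_F^2+\|\mathcal D_2\|_F^2=o_P(p\delta)$ and $1/n=o(\delta)$.
Hence $\hat\delta=(\bar w_1^2\bar w_2^2+o_P(1))\delta$, with
$\bar w_1^2\bar w_2^2\ge\kappa^{-2}$. This proves both statements. \qed

\begin{thebibliography}{99}\small

\bibitem[Aida and Stroock(1994)]{AS94}
Aida, S. and Stroock, D. (1994). Moment estimates derived from Poincar\'e and
logarithmic Sobolev inequalities. {\em Math. Res. Lett.} 1, 75--86.

\bibitem[Banks et al.(2018)]{BMVVX18}
Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018).
Information-theoretic bounds and phase transitions in clustering, sparse PCA,
and submatrix localization. {\em IEEE Trans. Inform. Theory} 64.
arXiv:1607.05222.

\bibitem[Barthe et al.(2011)]{BCLM11}
Barthe, F., Cordero-Erausquin, D., Ledoux, M. and Maurey, B. (2011). Correlation
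and Brascamp--Lieb inequalities for Markov semigroups. {\em Int. Math. Res.
Not.} 2011, 2177--2216. arXiv:0907.2858.

\bibitem[Bui(2026)]{Bui26}
Bui, Q. D. (2026). Sharp dimension-dependent rates for Gaussian mixtures with an
unknown common covariance. arXiv:2611.36146.

\bibitem[Bunea et al.(2020)]{BGLRV20}
Bunea, F., Giraud, C., Luo, X., Royer, M. and Verzelen, N. (2020). Model
assisted variable clustering: minimax-optimal recovery and algorithms.
{\em Ann. Statist.} 48, 111--137.

\bibitem[Cai and Ma(2013)]{CM13}
Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional
covariance matrices. {\em Bernoulli} 19, 2359--2388.

\bibitem[Chen et al.(2010)]{CZZ10}
Chen, S. X., Zhang, L.-X. and Zhong, P.-S. (2010). Tests for high-dimensional
covariance matrices. {\em J. Amer. Statist. Assoc.} 105, 810--819.

\bibitem[Davis et al.(2021)]{DDW21}
Davis, D., D\'iaz, M. and Wang, K. (2021). Clustering a mixture of Gaussians
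with unknown covariance. arXiv:2110.01602.

\bibitem[Diakonikolas et al.(2023)]{DKPZ23}
Diakonikolas, I., Kane, D. M., Pittas, T. and Zarifis, N. (2023). SQ lower
bounds for learning bounded covariance GMMs. arXiv:2306.13057.

\bibitem[Diakonikolas et al.(2017)]{DKS17}
Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower
bounds for robust estimation of high-dimensional Gaussians and Gaussian
mixtures. {\em Proc. 58th IEEE FOCS}, 73--84.

\bibitem[Even et al.(2024)]{EGV24}
Even, B., Giraud, C. and Verzelen, N. (2024). Computation-information gap in
high-dimensional clustering. arXiv:2402.18378.

\bibitem[Ledoit and Wolf(2002)]{LW02}
Ledoit, O. and Wolf, M. (2002). Some hypothesis tests for the covariance matrix
when the dimension is large compared to the sample size. {\em Ann. Statist.}
30, 1081--1102.

\bibitem[Li and Yao(2018)]{LY18}
Li, W. and Yao, J. (2018). On structure testing for component covariance
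matrices of a high-dimensional mixture. {\em J. R. Stat. Soc. Ser. B} 80,
293--318. arXiv:1705.04784.

\bibitem[Meckes(2019)]{Meckes19}
Meckes, E. S. (2019). {\em The Random Matrix Theory of the Classical Compact
Groups}. Cambridge University Press.

\bibitem[Russo and Zou(2016)]{RZ16}
Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using
information theory. {\em Proc. 19th AISTATS}, 1232--1240.

\bibitem[Talagrand(1996)]{Tal96}
Talagrand, M. (1996). Transportation cost for Gaussian and other product
measures. {\em Geom. Funct. Anal.} 6, 587--600.

\bibitem[Verzelen and Arias-Castro(2017)]{VAC17}
Verzelen, N. and Arias-Castro, E. (2017). Detection and feature selection in
sparse mixture models. {\em Ann. Statist.} 45, 1920--1950.

\end{thebibliography}
\end{document}
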